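\documentclass[twoside,11pt]{article}

\usepackage{jmlr2e}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\ShortHeadings{Communication Cost of Exact Structure Discovery}{}
\firstpageno{1}

\begin{document}

\title{The Communication Cost of Linear Speedup in\\ Exact Bayesian Structure Discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\editor{}
\maketitle

\begin{abstract}
The exact posterior probabilities of all edges in an $n$-variable Bayesian network can be computed on $p=2^k$ processors with linear speedup, but the known algorithm makes a processor receive on the order of $n2^{n-k}$ words. We ask how much communication linear speedup requires. For algorithms that evaluate the usual forward and backward recurrences, with recomputation allowed, we determine the number of words and the number of rounds up to constant factors. This holds for $\log_2 n\le k\le cn$, where $c>0$ is a constant. The answer changes at $k\approx\sqrt n$. If $k=O(\sqrt n)$, two exchanges of data and a final sum suffice, with $\Theta(\sqrt{k/n}\,2^{n-k})$ words per processor, and more rounds do not help. If $k=\omega(\sqrt n)$, then $\Theta(k/\sqrt n)$ rounds are necessary and sufficient, and with $\Theta(s)$ rounds the optimal number of words is $\Theta((k/(s\sqrt n)+\sqrt{k/n})2^{n-k})$. Our algorithms cover the subset lattice with overlapping random regions. Our lower bounds rest on directed isoperimetry in random subcubes.
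\end{abstract}

\section{Introduction}

A Bayesian network (BN) describes the dependencies among $n$ random variables by a directed acyclic graph. Data seldom single out one graph, so in \emph{structure discovery} one averages over all graphs and reports the posterior probability of each edge. With an order modular prior \citep{friedman} and a constant bound on the in-degree, dynamic programming (DP) over the subsets of the variables gives all these probabilities in $O(n2^n)$ time and space \citep{ks,koivisto}.

Since the DP tables quickly outgrow one machine, it is natural to spread them over $p=2^k$ processors with separate memories. A parallel algorithm has \emph{linear speedup} if each processor does an $O(1/p)$ fraction of the sequential work. Such an algorithm has two further costs \citep{valiant}: the number of \emph{words} that a processor sends or receives, and the number of \emph{rounds} into which communication divides the computation.

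Earlier algorithms save either work or communication. The partial order scheme of \citet{pk} produces independent subproblems, but its pairwise version has efficiency only $(2/3)^k$. Recent work replaces partial orders by general set systems and obtains much better space-time tradeoffs \citep{dk,anw,adky}. That work concerns exponential growth rates and does not address linear speedup. For the related problem of finding an optimal network, \citet{tamada} reduce communication by redundant calculation, which costs a polynomial factor in work. \citet{nikolova} obtain linear speedup for that problem by assigning each subset to the processor named by $k$ of its bits.

\citet{chen} extended this hypercube mapping to structure discovery, placing the several DP tables and zeta transforms so that they are exchanged between neighboring processors only. The traffic is still large. Each of their two recurrences is a pipeline of $2^{n-k}+k$ steps in which a processor receives up to $k2^{n-k}$ words, and their $n$ downward zeta transforms bring this to order $n2^{n-k}$.

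Much less is known about how far communication can be reduced. \citet{jz} give spectral lower bounds for the subset lattice when memory is limited, but they exclude recomputation and do not count rounds. Tradeoffs between communication and time or synchronization are known for grid-like computations \citep{pu,solomonik}. To our knowledge, the optimal communication cost of linear speedup has not been studied for the subset lattice.

In this paper we determine that cost (Table~\ref{tab}). For example, with polynomially many processors, two exchanges and a final sum suffice. The number of words is then smaller than in \citet{chen} by a factor of order $n^{3/2}/\sqrt{\log n}$. There is also a threshold. At a fixed efficiency and a bounded number of rounds, the words needed per subset jump from order $n^{-1/4}$ to order $1$ as $k/\sqrt n$ passes from a small to a large constant.

\begin{table}[h]\small\centering
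\begin{tabular}{lll}
\hline
 & Rounds & Words per processor, divided by $2^{n-k}$\\
\hline
\citet{chen} & $\Theta(2^{n-k})$ pipeline steps & $\Omega(n)$\\
Optimum, $k=O(\sqrt n)$ & $\Theta(1)$ & $\Theta(\sqrt{k/n})$\\
Optimum, $k=\omega(\sqrt n)$ & $\Theta(s)$, where $s=\Omega(k/\sqrt n)$ & $\Theta(k/(s\sqrt n)+\sqrt{k/n})$\\
\hline
\end{tabular}
\caption{Communication at linear speedup for $\log_2 n\le k\le cn$. The upper bounds are Theorem~\ref{upper}. The lower bounds are Theorem~\ref{lower} and refer to the model of Section~2.2.}
\label{tab}
\end{table}

Recomputation is the main difficulty in the lower bounds. If every subset belonged to one processor, the isoperimetric inequalities of \citet{harper}, \citet{margulis} and \citet{tal93} would suggest the last row of the table for all $k$. The middle row shows that this prediction fails once a constant factor of the work may be repeated.

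Section 2 recalls the DP and defines the model. Section 3 develops the algorithms and Section 4 proves the lower bounds. Section 5 discusses the scope of the results.

\section{Exact Bayesian Structure Discovery on a Parallel Machine}

Let $V=\{1,\dots,n\}$. We write $S+v$ and $S-v$ for adding and removing an element. The \emph{edges} of the lattice $2^V$ are the pairs $(S,S+v)$. A \emph{path} follows edges upward, and a \emph{maximal chain} is a path from $\emptyset$ to $V$. A \emph{downset} is a family closed under taking subsets, and an \emph{upset} is the complement of a downset.

\subsection{The Recurrences}

Let the constant $d$ bound the in-degree. For $G\subseteq V-v$ with $|G|\le d$, let $B_v(G)$ be the prior weight times the local likelihood of $G$ as the parent set of $v$. Let $q_v$ be the factor of the order prior. As in \citet{chen}, every processor can obtain any $B_v(G)$ or $q_v(S)$ in constant time. Define
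\[
A_v(S)=q_v(S)\sum_{G\subseteq S,\ |G|\le d}B_v(G),\qquad S\subseteq V-v.
\]
This sum is a truncated upward zeta transform. On a ground set of size $h$, all values of such a transform can be computed with $O((d+1)2^h)$ operations \citep{ks}. The forward and backward functions are given by $F(\emptyset)=R(V)=1$ and
\begin{equation}\label{rec}
F(S)=\sum_{v\in S}A_v(S-v)F(S-v),\qquad R(S)=\sum_{v\notin S}A_v(S)R(S+v).
\end{equation}
Our $R(S)$ is the $R(V-S)$ of \citet{chen}.

Give the edge $(S,S+v)$ the weight $A_v(S)$, and a path the product of its edge weights. The probability of the data $D$ is the total weight of the maximal chains, $Z=P(D)=F(V)$. Every monomial of $Z$ contains exactly one factor $B_v(\cdot)$ for each $v$. Hence
\begin{equation}\label{post}
P(u\to v\mid D)=\frac1Z\sum_{G\ni u}B_v(G)\frac{\partial Z}{\partial B_v(G)}.
\end{equation}

\subsection{Schedules}

\begin{definition}
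A \emph{schedule} consists of rounds separated by exchanges. In a round, each processor evaluates some values $F(S)$ and $R(S)$, one after another. It may evaluate a value only if it holds all the $F$- or $R$-values on the right-hand side of \eqref{rec}. In an exchange, processors send values that they hold to any other processors, at one word per value and recipient. A processor holds whatever it has evaluated or received.
\end{definition}

The scores $A_v(S)$ are available everywhere, memory is unlimited, and a value may be evaluated many times. A schedule on $p$ processors has \emph{load} $\rho$ if no processor makes more than $\rho2^n/p$ evaluations. Linear speedup corresponds to constant load.

A processor that holds $F(S)$ and $R(S')$, where $S'=S$ or $S'=S+v$, can \emph{join} them by forming $F(S)R(S)$ or $F(S)A_v(S)R(S+v)$. This is the weight of all maximal chains through $S$ and $S'$. A schedule is \emph{complete} if every maximal chain contains a pair $S,S'$ that some processor can join. Completeness is necessary for obtaining $Z$ as a sum of joins. It includes the case in which $F(V)$ is evaluated and joined with $R(V)=1$. The algorithm of \citet{chen} contains a complete schedule of load 2, if a message $A_v(S)F(S)$ is read as $F(S)$.

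\section{Parallel Algorithm}

Throughout this section $n$ is large, $p=2^k$, and $\log_2n\le k\le cn$ for a small absolute constant $c$. Let
\[
m=\lfloor n/2\rfloor,\qquad M=\{1,\dots,m\},\qquad K=1280\ln p,\qquad \epsilon_0=\sqrt{32K/m}=\Theta(\sqrt{k/n}).
\]
We choose $c$ so that $\epsilon_0\le1$.

We design schedules on the smaller lattice $2^M$. Section 3.1 treats an idealized machine with as many \emph{virtual} processors as we wish. Section 3.2 maps these to $p$ processors, restores the other variables, and computes the posteriors.

\subsection{Schedules on Virtual Processors}

Call a schedule on $2^M$ \emph{fine} if it has the following properties.
\begin{enumerate}
\item It has at most $n$ rounds, and no virtual processor holds more than $p^{-8}2^m$ values.
\item For some downset that contains $\emptyset$ but not $M$, it makes exactly one join across each edge leaving that downset, and no other joins.
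\end{enumerate}
Every maximal chain then passes through exactly one join.

\subsubsection{Covering the Lattice with Tasks}

We cover $2^M$ by means of a list of random monotone tests. Random monotone functions of a similar kind go back to \citet{tal96}, and exponential thresholds are used for graph decomposition by \citet{mpx}.

Fix $\epsilon\in[\epsilon_0,1]$. Put $\beta=K/(\epsilon^2m)\le1/32$ and define $\theta$ by $e^{-\theta}=1-\beta+\beta e^{-\epsilon}$. Then $\beta\epsilon/2\le\theta\le\beta\epsilon$. A \emph{test} consists of a set $I\subseteq M$, which contains each element independently with probability $\beta$, and an independent exponential variable $\xi$ of mean 1. The \emph{slack} of the test at $X\subseteq M$ is
\[
\xi-\epsilon|I\cap X|\quad\text{for a \emph{down test}},\qquad
\xi-\epsilon|I-X|\quad\text{for an \emph{up test}}.
\]
A test \emph{accepts} $X$ if this slack is nonnegative. So a down test accepts a downset and an up test accepts an upset.

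Let down tests and up tests arrive on the time axis $[0,\infty)$ as two independent Poisson processes, each of rate $e^{\theta m/2}$. Write
\[
y=y(X)=\theta(m/2-|X|),\qquad a=a(X)=e^y.
\]
Since $\E e^{-\epsilon|I\cap X|}=e^{-\theta|X|}$, down tests with slack at least $z$ at $X$ arrive at rate at most $ae^{-z}$, with equality for $z\ge0$. The same holds for up tests with $1/a$ in place of $a$. We compute expected numbers of tests by integrating over the arrival time, as the Mecke equation permits \citep[Theorem 4.1]{lp}.

For uniform $X$, the variable $y$ is a sum of $m$ independent terms $\pm\theta/2$. With $\sigma=\theta\sqrt m/2\le K/(2\epsilon\sqrt m)$, the usual sub-Gaussian bounds give
\begin{equation}\label{subg}
\E_Xe^{zy}\le e^{z^2\sigma^2/2},\qquad \E_Xe^{y^2/(4\sigma^2)}\le\sqrt2.
\end{equation}

Call $X$ \emph{low} if the first test that accepts it is a down test, and \emph{high} otherwise. The low sets form a downset, because passing to a subset keeps every accepting down test and adds no accepting up test. We will evaluate $F$ on the low sets and $R$ on the high sets.

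Cut the time axis into finitely many \emph{batches} $[t_{i-1},t_i)$, with $t_0=0$. The \emph{blockers} of a test are the earlier tests of the opposite type, together with the tests of its own type in earlier batches. The \emph{task} $\tau$ of a test consists of the sets accepted by it and by none of its blockers. Its boundary $\partial\tau$ consists of the sets outside $\tau$ that are adjacent to a member of $\tau$. Every set belongs to the task of the first test that accepts it, and we call that task its \emph{owner}.

Give each nonempty task a virtual processor. A down task $\tau$ of batch $i$ contains only low sets, and it evaluates $F$ on all of them in round $i$. To see that it can, let $X\in\tau$ and $X-v\notin\tau$. The test of $\tau$ accepts $X-v$, and no earlier up test does. So $X-v$ is accepted by a down test of an earlier batch. Its owner is therefore a down task of an earlier batch, which can send $F(X-v)$ in time. In the same way, the up tasks of batch $i$ evaluate $R$ in round $i$. We call this procedure the \emph{sweep}.

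\begin{lemma}\label{small}
For any choice of batches, with probability $1-O(p^{-2})$, the set $\emptyset$ is low, the set $M$ is high, and $|\tau\cup\partial\tau|\le p^{-8}2^m$ for every task $\tau$.
\end{lemma}

\begin{proof}
The probability that $\emptyset$ is high is at most $a(\emptyset)^{-2}=e^{-\theta m}\le e^{-K/2}$, and likewise for $M$ being low.

A down test at time $t$ accepts two given sets $X,X'$ with probability at most $\E_Ie^{-\epsilon(|I\cap X|+|I\cap X'|)/2}$. The probability that no earlier up test accepts either set is at most $\exp(-t/\sqrt{a(X)a(X')})$. Integrating over $t$ and averaging over independent uniform $X,X'$ gives
\[
\E\sum_{\text{down }\tau}\frac{|\tau|^2}{4^m}
\le\E_{X,X',I}\,e^{\theta m-\theta(|X|+|X'|)/2-\epsilon(|I\cap X|+|I\cap X'|)/2}
=\Big(\frac{\cosh\theta+\chi}2\Big)^m,
\]
where $\chi=e^{\theta/2}(1-\beta+\beta e^{-\epsilon/2})$. Since $(1-e^{-\epsilon/2})^2\ge\epsilon^2/7$,
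\[
\chi^2=1-e^\theta\beta(1-\beta)(1-e^{-\epsilon/2})^2\le1-\beta\epsilon^2/8.
\]
Also $\cosh\theta\le1+\theta^2\le1+\beta\epsilon^2/32$. The expectation is thus at most $(1-\beta\epsilon^2/64)^m\le p^{-20}$. Up tasks are symmetric. By Markov's inequality, with probability at least $1-2p^{-2}$ all tasks have at most $p^{-9}2^m$ members. Adding the boundary multiplies the size by at most $m+1\le p$.
\end{proof}

\subsubsection{Trading Rounds for Words}

A smaller $\epsilon$ makes the boundaries thinner. It also makes $a(X)$ vary more widely, so more batches are needed to keep the overlap between tasks bounded.

\begin{lemma}\label{multi}
For every $\epsilon\in[\epsilon_0,1]$ there is a fine schedule with $O(1+k/(\epsilon\sqrt n))$ rounds, $O(2^m)$ evaluations and $O(\epsilon2^m)$ words.
\end{lemma}

\begin{proof}
Let $J=\max(2,\lceil4\sigma\rceil)$, and use $J+1$ batches with
\[
t_i=\exp(J-J^2/i)\quad(1\le i\le J),\qquad t_{J+1}=\infty.
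\]
After the sweep we add one round. In it, the owner of each low set $X$ joins $F(X)$ with $R(X+v)$ for every high set $X+v$, having received the latter value from its owner. There are $J+2=O(1+k/(\epsilon\sqrt n))=O(\sqrt k)$ rounds. A task $\tau$ makes $|\tau|$ evaluations and receives at most $|\partial\tau|$ words. By symmetry it suffices to bound the sums of these quantities over down tasks.

Fix $X$. For a down test at time $t\in[t_{i-1},t_i)$, the number of blockers that accept $X$ is Poisson with mean $\Lambda=\Lambda(t)=at_{i-1}+t/a$. The expected number of down tasks containing $X$ is therefore $\int_0^\infty ae^{-\Lambda}dt$.

If $X\in\tau\cup\partial\tau$, then at $X$ the test has slack at least $-\epsilon$ and all its blockers have slack less than $\epsilon$. So the expected number of down tasks with $X\in\partial\tau$ is at most
\[
\int_0^\infty a\big(e^{\epsilon-e^{-\epsilon}\Lambda}-e^{-\Lambda}\big)dt\le6\epsilon\,\Phi(X),
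\qquad\text{where }\Phi(X)=\int_0^\infty ae^{-\Lambda/6}dt.
\]
Here we used that the derivative of $z\mapsto\exp(z-e^{-z}\Lambda)$ on $[0,1]$ is at most $6e^{-\Lambda/6}$, which follows from $(1+x)e^{-x}\le2e^{-x/2}$.

It remains to prove $\E_X\Phi(X)=O(1)$. If $y\le0$, then $\Phi(X)\le6a^2\le6$. Suppose $y>0$. The first batch contributes at most $at_1$, whose mean is at most $\exp(\sigma^2/2+J-J^2)\le1$. The last batch starts at $t_J=1$ and contributes at most $6a^2e^{-a/6}=O(1)$. The batches with $at_i\le1$ contribute at most 1 together. Each remaining batch has $2\le i\le J$ and $J/i<1+y/J$, so
\[
\ln\frac{t_i}{t_{i-1}}=\frac{J^2}{i(i-1)}\le\frac{2J^2}{i^2}\le4+\frac{4y^2}{J^2}.
\]
On these batches $\Lambda(t)\ge at/g$, where $g=\exp(4+4y^2/J^2)$. They contribute at most $6g$ together, and $\E_Xg\le\sqrt2e^4$ by \eqref{subg}.

Markov's inequality and Lemma~\ref{small} now show that, with suitable constants, all requirements hold with probability at least $1/2$.
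\end{proof}

\subsubsection{Two Rounds with Few Words}

When $k=O(\sqrt n)$, a sweep with $\epsilon=1$ needs only one batch and hence no communication. But the border between low and high sets is then too large to send. We instead send a few lattice levels and recompute the values on the border from them, using a second cover.

\begin{lemma}\label{two}
There is a fine schedule with two rounds, $2^{m+O(1+k^2/n)}$ evaluations and $O(\sqrt{k/n}\,2^m)$ words.
\end{lemma}

\begin{proof}
The first round is the sweep with $\epsilon=1$ and the single batch $[0,\infty)$. The expected number of tasks containing $X$ is $a^2+a^{-2}$. By \eqref{subg}, its mean over $X$ is at most $2e^{2\sigma^2}=2^{O(1+k^2/n)}$.

For the second round let $w=\lfloor\sqrt{m/K}\rfloor\ge5$ and $b=e^{-1/(2w)}$. We use new tests, each with a uniform center $X_0\subseteq M$, an exponential variable $\xi$ of mean 1, and slack $\xi-|X\triangle X_0|/w$ at $X$. They arrive at rate $(2/(1+b^2))^m$. At every $X$, tests with slack at least $z$ then arrive at rate at most $e^{-z}$, with equality for $z\ge0$. The \emph{tile} $T$ of a test consists of the sets that it is the first to accept. The tiles partition $2^M$. Let $T^+$ consist of the sets within Hamming distance $w$ of $T$.

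If $X\in T^+$, then at $X$ the test has slack at least $-1$ and all earlier tests have slack less than 1. Hence
\[
\E\sum_T\frac{|T^+|}{2^m}\le\int_0^\infty e\cdot e^{-t/e}dt=e^2.
\]
A test has slack at least $-1$ at two independent uniform sets with probability at most $e((1+b)/2)^{2m}$. The same integration gives
\[
\E\sum_T\frac{|T^+|^2}{4^m}\le e^2\Big(\frac{(1+b)^2}{2(1+b^2)}\Big)^m
\le e^2\Big(1-\frac1{28w^2}\Big)^m\le e^2p^{-20}.
\]
So with probability at least $1/2$ the conclusions of Lemma~\ref{small} hold, the first round makes the stated number of evaluations, $\sum_T|T^+|=O(2^m)$, and every $|T^+|\le p^{-8}2^m$.

\emph{Mark} the sets whose size lies in one residue class modulo $w$. Choose the class so that $X$ is marked in at most a $1/w$ fraction of the pairs $(T,X)$ with $X\in T^+$. Give each tile $T$ a new virtual processor. It joins $F(X)$ with $R(X+v)$ whenever $X\in T$ is low and $X+v$ is high.

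This processor obtains the values that it needs recursively. It receives the value of a marked set from the owner, and evaluates the value of an unmarked set by \eqref{rec}. The recursion for $F$ visits only low sets and the one for $R$ only high sets, so the owners have all requested values after round 1. Each recursion stops within $w-1$ steps and so stays in $T^+$. The number of words is at most $\sum_T|T^+|/w=O(\sqrt{k/n}\,2^m)$.
\end{proof}

\subsection{The Algorithm on $2^k$ Processors}

\subsubsection{Mapping the Virtual Processors}

The \emph{steps} of a fine schedule are its rounds, its exchanges, and the forming of the joins. We assign each virtual processor a cost in each step.
\begin{itemize}
\item In a round, the cost is its number of evaluations.
\item For the joins, the cost is the number of values that it holds. It makes at most $m$ joins per value.
\item In an exchange, it pays 1 for each word received, and $\min(p,h)$ for each value sent to $h$ recipients.
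\end{itemize}
The last rule covers the real traffic, because a value need be sent to each real processor only once in an exchange.

\begin{lemma}\label{fold}
The virtual processors of a fine schedule can be assigned to $p$ processors so that, in every step, each processor bears at most $2/p$ of the total cost of that step plus $p^{-5}2^m$.
\end{lemma}

\begin{proof}
Assign them independently and uniformly. Each individual cost is at most $W=p^{-6}2^m$. The cost $\Sigma$ of a given processor in a given step therefore satisfies $\E e^{\Sigma/W}\le e^{2\E\Sigma/W}$, and so $\Pr(\Sigma>2\E\Sigma+pW)\le e^{-p}$. There are $p$ processors and at most $2n\le2p$ steps, so a union bound applies.
\end{proof}

\subsubsection{Computing $Z$ and the Edge Posteriors}

Let each $X\subseteq M$ stand for the \emph{cell} $\{X\cup Y:Y\subseteq V-M\}$. Evaluating, sending or joining at $X$ now means doing so for all $2^{n-m}$ sets of the cell. Within a cell we evaluate $F$ upward and $R$ downward. This gives a complete schedule on $2^V$ in which every maximal chain passes through exactly one join. If $Z_j$ is the sum of the joins made by processor $j$, then $Z=\sum_jZ_j$.

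The scores require no communication. On the cell of $X$ we have
\[
A_v(X\cup Y)=q_v(X\cup Y)\sum_{G'\subseteq Y,\ |G'|\le d}\ \sum_{G''\subseteq X,\ |G''|\le d-|G'|}B_v(G'\cup G'').
\]
All the inner sums take polynomial time, and the outer sum is a truncated zeta transform on $V-M$. Evaluating a cell uses at most $n$ such transforms and takes $O((d+1)n2^{n-m})$ time. Joining two cells uses one transform.

So far we have a program of additions and multiplications that computes $Z$ from the processors' private copies of the inputs $B_v(G)$. We obtain the derivatives in \eqref{post} by reverse-mode differentiation \citep{bs}, as \citet{darwiche} does for inference in BNs. This runs the program backward and computes the derivative of $Z$ with respect to every intermediate value, at constant cost per original operation.

Each processor starts from $\partial Z/\partial Z_j=1$, so it need not wait for $Z$. Each word of an exchange is answered, in the reversed exchange, by one word in the opposite direction. Thus $r$ rounds lead to $2(r-1)$ exchanges in all. Finally, $\partial Z/\partial B_v(G)$ is the sum of the derivatives with respect to the $p$ copies of $B_v(G)$.

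\subsubsection{Overall Algorithm}

\begin{algorithm}[H]\small
\caption{Edge posteriors on $p=2^k$ processors}
\label{alg}
\begin{algorithmic}[1]
\State Take the schedule of Lemma~\ref{multi} or Lemma~\ref{two}, mapped by Lemma~\ref{fold}.
\State Run it on cells, computing scores locally and storing all intermediate values.
\State Run it backward. Processor $j$ obtains the derivative $\Gamma^j_v(G)$ of $Z$ with respect to its copy of each $B_v(G)$.
\State Processor $j$ forms $Z_j^{uv}=\sum_{G\ni u}B_v(G)\Gamma^j_v(G)$ for all $u\ne v$.
\State Sum over the processors and return $P(u\to v\mid D)=\sum_jZ_j^{uv}/\sum_jZ_j$.
\end{algorithmic}
\end{algorithm}

Line 1 does not depend on the data, and each processor can carry it out from shared random bits. Once an up test has accepted $\emptyset$ and a down test has accepted $M$, all later tasks are empty. This takes $O(e^{\theta m})=O(e^{m/32})$ tests in expectation. The tiles cover $2^M$ after $O(me^{m/(2w)})=O(me^{m/10})$ tests in expectation. We can therefore list all tasks and tiles, check the required bounds, and repeat on failure, in expected time $2^me^{m/10}n^{O(1)}=O(2^{0.6n})$. This is $o(2^{n-k})$. The remaining lines are deterministic.

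\subsubsection{Time, Space and Communication Complexity}

We charge each step the largest cost of any processor in that step. By Lemma~\ref{fold}, these charges add up to at most $2/p$ of the corresponding total, plus $2p^{-4}2^m$. The second term is negligible, since $\sqrt{k/n}\ge1/p$. One unit of cost stands for $O((d+1)n2^{n-m})$ operations or for $2^{n-m}$ words. The space is bounded by the number of operations and words. Line 5 moves at most $pn^2$ words in total, which is also negligible.

Applying Lemma~\ref{multi} with $\epsilon=\max(\epsilon_0,k/(s\sqrt n))$, or applying Lemma~\ref{two}, gives our first main result.

\begin{theorem}\label{upper}
There is a constant $c>0$ such that the following holds for large $n$ and $\log_2n\le k\le cn$. Algorithm~\ref{alg} computes all $n(n-1)$ edge posteriors exactly on $2^k$ processors, in time and space $O(\rho(d+1)n2^{n-k})$ per processor, with either of these guarantees.
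\begin{enumerate}
\item[(a)] For any $s\ge\max(1,k/\sqrt n)$, it has $\rho=O(1)$ and uses $O(s)$ exchanges and
\[
O\Big(\Big(\frac k{s\sqrt n}+\sqrt{\frac kn}\Big)2^{n-k}\Big)
\]
words per processor.
\item[(b)] It has $\rho=2^{O(1+k^2/n)}$ and uses two exchanges before the final sum and $O(\sqrt{k/n}\,2^{n-k})$ words per processor.
\end{enumerate}
In both cases line 2 is a complete schedule of load $O(\rho)$.
\end{theorem}

\section{Lower Bounds}

We now show that Theorem~\ref{upper} is optimal at every constant load.

\begin{theorem}\label{lower}
For every $\rho\ge1$ there is a constant $C$ with the following property. Consider a complete schedule of load $\rho$ with $r$ rounds on $2^k$ processors, where $k\ge C$. Let $\phi2^n$ be the number of sets $S$ such that $F(S)$ or $R(S)$ is ever sent. Then
\begin{enumerate}
\item[(a)] $\phi\ge\sqrt{k/n}\,/C$;
\item[(b)] if $k\ge C\sqrt n$, then $\phi\ge k/(Cr\sqrt n)$, and in particular $r\ge k/(C\sqrt n)$.
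\end{enumerate}
\end{theorem}

Some processor receives at least $\phi2^{n-k}$ words, so this gives the lower bounds in Table~\ref{tab}.

The proof looks at a random subcube with about $n/k$ free coordinates. Each processor still covers only a small part of this subcube. If little is sent, the essential part of its forward work is close to a downset, and small downsets of bounded total size cannot cover a cube. The border between the forward and backward work must therefore cut through the subcube. For large $k$ this would make the border too large. For any $k$, we show that the processors cannot join across the whole border without communicating.

\subsection{Tools}

Let $Q$ be a subcube of $2^V$ and $\mu$ the uniform measure on it. When working in $Q$, we intersect all families with $Q$ and use only the edges of $Q$. An edge $(S-v,S)$ \emph{violates} a family if the family contains $S$ but not $S-v$. We use five known facts.

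\begin{enumerate}
\item[(F1)] Upsets $\cU_1,\dots,\cU_L$ satisfy $\mu(\bigcap_i\cU_i)\ge\prod_i\mu(\cU_i)$ \citep{harris}.
\item[(F2)] At least $\min(|\cA|,|Q-\cA|)$ edges connect a family $\cA\subseteq Q$ to its complement \citep[Chapter 2]{od}.
\item[(F3)] Let $S\subseteq V$ be uniform, and obtain $S'$ by resampling each coordinate independently with probability $\gamma$. A family of density $\alpha$ contains both $S$ and $S'$ with probability at most $\alpha^{2/(2-\gamma)}$ \citep[Section 9.5]{od}.
\item[(F4)] Suppose that a family of $i$-sets is matched by inclusion with an equally large family of $j$-sets, where $i<j$. Then vertex-disjoint paths connect all members of the first family to those of the second, possibly with a different pairing \citep{lr}.
\item[(F5)] \emph{Compressing} a family in direction $v$ replaces $S$ by $S-v$ for each violating edge $(S-v,S)$. This does not increase the number of violating edges in any other direction \citep{gglrs}.
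\end{enumerate}

Fix a schedule, and let $\cC$ be the family of sets $S$ such that $F(S)$ or $R(S)$ is sent. Call a family \emph{closed} if every edge that violates it has its lower end in $\cC$. Unions of closed families are closed. The family $\cF_j$ of sets at which processor $j$ evaluates $F$ is closed, since a needed value that $j$ does not evaluate must be sent to it. The corresponding family $\cR_j$ for $R$ has the same property with the order reversed.

The first lemma adapts the uncrossing argument of \citet[Section 2.4]{cs}.

\begin{lemma}\label{route}
Let $\cK$ be closed, and let $f:\cA\to\cB$ be a bijection between subfamilies of $Q$ with $f(S)\subseteq S$. Define its length as $\ell=|Q|^{-1}\sum_{S\in\cA}(|S|-|f(S)|)$. Then $\ell\le\sqrt{\dim Q}$ and
\[
\mu(\cB-\cK)\le\mu(\cA-\cK)+2\sqrt{\ell\,\mu(\cC)}.
\]
\end{lemma}

\begin{proof}
We have $\ell|Q|=\sum_{S\in\cA}|S|-\sum_{S\in\cB}|S|$. Since $|\cA|=|\cB|$, we may subtract from each term the mean size of a set in $Q$. So $\ell$ is at most the mean absolute deviation of $|S|$ on $Q$, which is at most $\sqrt{\dim Q}$.

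The length depends only on $\cA$ and $\cB$, so we may choose $f$ to maximize $\sum(|S|-|f(S)|)^2$. Classify the pairs with $f(S)\ne S$ by the interval $[|f(S)|,|S|]$. Apply (F4) to each class and re-pair accordingly, which preserves the sum of squares.

Suppose that two of the resulting paths meet and have intervals $[i,j]$ and $[i',j']$ with $i<i'$ and $j<j'$. Exchanging their lower ends would increase the sum of squares by $2(i'-i)(j'-j)$. Hence the paths through any one set have distinct nested intervals, and therefore distinct lengths.

For any $T>0$, it follows that at most $T\mu(\cC)|Q|$ paths of length at most $T$ meet $\cC$. At most $\ell|Q|/T$ paths are longer than $T$. For every other pair, $S\in\cK$ implies $f(S)\in\cK$. Minimizing $T\mu(\cC)+\ell/T$ over $T$ proves the lemma.
\end{proof}

The next lemma deals with recomputation. The rounds will bound the violating edges of the family where a processor is the first to evaluate $F$. The words constrain only the larger family where it evaluates $F$ at all. We find a downset that lies approximately between the two.

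\begin{lemma}\label{sandwich}
Let $\cA\subseteq\cK\subseteq Q$ with $\cK$ closed, and let $\delta>0$. Suppose that $\cA$ has at most $\ell|Q|$ violating edges, or that $\ell\ge\sqrt{\dim Q}$. If $\ell\mu(\cC)\le\delta^4/4$, then there is a downset $\cD$ of $Q$ with $\mu(\cA-\cD)\le\delta$ and $\mu(\cD-\cK)\le\delta$.
\end{lemma}

\begin{proof}
Let $\cD_0=\emptyset$, and obtain $\cD_{i+1}$ by compressing $\cA\cup\cD_i$ once in every direction. By (F5), $\cD_{i+1}$ is a downset, and the number of moves is at most the number of edges violating $\cA\cup\cD_i$. Every such edge violates $\cA$, because $\cD_i$ is a downset. Under either hypothesis, the compressions therefore define a bijection of length at most $\ell$. Lemma~\ref{route} and $\cA\subseteq\cK$ give
\[
\mu(\cD_{i+1}-\cK)\le\mu(\cD_i-\cK)+\delta^2.
\]
Also $\mu(\cD_{i+1})=\mu(\cD_i)+\mu(\cA-\cD_i)$. So the first $i$ with $\mu(\cA-\cD_i)\le\delta$ is at most $1/\delta$, and we take $\cD=\cD_i$.
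\end{proof}

The last lemma will produce paths that no single processor can handle. It uses a coordinate-by-coordinate coupling in the manner of \citet{marton}.

\begin{lemma}\label{couple}
Let $\cX$ be a downset and $\cY$ an upset of $Q$, each of measure at least $\eta\in(0,1)$. There are random sets $X\subseteq Y$, uniform on $\cX$ and $\cY$ respectively, such that for all downsets $\cD_g$ and upsets $\cU_g$,
\[
\Pr(X\in\cD_g\text{ and }Y\in\cU_g\text{ for some }g)\le\frac14+\eta^{-192}\sum_g\big(\mu(\cD_g)\mu(\cU_g)\big)^{3/4}.
\]
\end{lemma}

\begin{proof}
Reveal the free coordinates in order. Given its earlier coordinates, a uniform member of $\cX$ contains coordinate $i$ with probability $1/2-x_i$, where $x_i\ge0$. For $\cY$ the probability is $1/2+y_i$, where $y_i\ge0$. Put $i$ in both sets with probability $1/2-x_i$, in neither with probability $1/2-y_i$, and in $Y$ alone otherwise. The chain rule for relative entropy and Pinsker's inequality give $\E\sum_i(x_i^2+y_i^2)\le\ln(1/\eta)$. So this sum is at most $4\ln(1/\eta)$ on an event $\Omega$ of probability at least $3/4$.

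Fix a downset $\cD$ and an upset $\cU$. Let $d_i$ be the fraction of all completions in $Q$ of the first $i$ coordinates of $X$ that lie in $\cD$. Define $u_i$ likewise for $Y$ and $\cU$. Given the past, there are $\alpha,\beta\in[0,1]$ such that $d_i=(1-\alpha)d_{i-1}$ if $i\in X$ and $d_i=(1+\alpha)d_{i-1}$ otherwise, while $u_i=(1+\beta)u_{i-1}$ if $i\in Y$ and $u_i=(1-\beta)u_{i-1}$ otherwise.

Put $a_\pm=(1\pm\alpha)^{3/4}$ and $b_\pm=(1\pm\beta)^{3/4}$. In conditional expectation, step $i$ multiplies $(d_{i-1}u_{i-1})^{3/4}$ by
\[
\frac{a_-b_++a_+b_-}2+x_ib_+(a_+-a_-)+y_ia_+(b_+-b_-).
\]
By the binomial series, the first term is at most
\[
\frac{a_++a_-}2\cdot\frac{b_++b_-}2\le\Big(1-\frac{3\alpha^2}{32}\Big)\Big(1-\frac{3\beta^2}{32}\Big)\le1-\frac{\alpha^2+\beta^2}{12}.
\]
The other two terms add up to at most $4(x_i\alpha+y_i\beta)\le(\alpha^2+\beta^2)/12+48(x_i^2+y_i^2)$. Hence
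\[
(d_iu_i)^{3/4}\exp\Big(-48\sum_{h\le i}(x_h^2+y_h^2)\Big)
\]
is a supermartingale. It starts at $(\mu(\cD)\mu(\cU))^{3/4}$, and its final value is at least $\eta^{192}$ on the event $\Omega\cap\{X\in\cD,Y\in\cU\}$. Markov's inequality and a union bound over $g$ finish the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{lower}}

\begin{proof}
Let $L=\lceil80\rho\rceil+1$ and $\eta=2^{-L-1}$. Choose $\lambda\in(0,1/8]$ with $110\rho\sqrt\lambda\,\eta^{-192}\le1/4$, and then $C_1$ with $\rho2^{-C_1/4}\le\lambda^2/10$. These constants, and $c_1,c_2$ below, depend only on $\rho$. Put $\gamma=C_1/k$. Taking $C$ large ensures $\gamma\le1$ and $\rho\le\sqrt p$.

\paragraph{Frontier edges.}
The sets at which $F$ has been evaluated by the end of a given round form a downset. The last of these downsets is $\cF=\bigcup_j\cF_j$. For $R$ we get upsets, the last being $\cR=\bigcup_j\cR_j$. Every set lies on a maximal chain, so completeness implies $\cF\cup\cR=2^V$.

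Call an edge a \emph{frontier edge} if it leaves one of these $r$ downsets or enters one of these $r$ upsets. The number of edges leaving a downset $\cD\subseteq2^V$ is
\[
\sum_{S\in\cD}(n-2|S|)\le\frac12\sum_{S\subseteq V}\big|n-2|S|\big|\le\frac{\sqrt n}2\,2^n.
\]
So there are at most $r\sqrt n\,2^n$ frontier edges.

Let $\cA_j\subseteq\cF_j$ consist of the sets $S$ such that $j$ evaluates $F(S)$ in the first round in which any processor does. Then $\bigcup_j\cA_j=\cF$. Suppose $S\in\cA_j$ and that $F(S-v)$ is first evaluated in the same round as $F(S)$. Then $j$ cannot have received $F(S-v)$ by that round, so $S-v\in\cA_j$. Thus every edge that violates $\cA_j$ is a frontier edge.

\paragraph{Choosing a subcube.}
Leave each coordinate free with probability $\gamma$ and fix the others uniformly at random. This gives a subcube $Q$ with measure $\mu$. Call $\mu(\cF_j\cup\cR_j)$ the \emph{weight} of processor $j$. The density $\alpha_j$ of $\cF_j\cup\cR_j$ in $2^V$ is at most $\rho/p\le p^{-1/2}$. Two independent uniform members of $Q$ are distributed as in (F3), so
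\[
\E\sum_j\mu(\cF_j\cup\cR_j)^2\le\sum_j\alpha_j^{1+\gamma/2}\le\rho2^{-C_1/4}\le\lambda^2/10.
\]
For any $h$ edges of $2^V$, the number that lie in $Q$, divided by $|Q|$, has mean $\gamma h2^{-n}$. By Markov's inequality, each of the following six statements fails with probability at most $1/10$.
\begin{itemize}
\item Every weight is at most $\lambda$.
\item The weights sum to at most $10\rho$.
\item $\mu(\cC)\le10\phi$.
\item $\dim Q\le10\gamma n$.
\item $Q$ contains at most $10\gamma r\sqrt n\,|Q|$ frontier edges.
\item At most $5\gamma\sqrt n\,|Q|$ edges of $Q$ leave $\cF$.
\end{itemize}
Fix a subcube satisfying all six, and put $\ell_1=10\gamma r\sqrt n$ and $\ell_2=\sqrt{10\gamma n}$.

\paragraph{Neither recurrence fills the subcube.}
We claim that for a small enough $c_1>0$,
\begin{equation}\label{claim}
\min(\ell_1,\ell_2)\,\phi\le c_1\quad\text{implies}\quad\mu(\cF)\le1-\eta\ \text{ and }\ \mu(\cR)\le1-\eta.
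\end{equation}
Since no weight exceeds $1/8$, we can split the processors greedily into at most $L$ groups of weight at most $1/4$ each. For each group $g$, apply Lemma~\ref{sandwich} to $\bigcup_{j\in g}\cA_j\subseteq\bigcup_{j\in g}\cF_j$ with $\ell=\min(\ell_1,\ell_2)$ and $\delta=\eta/L$. This is allowed if $c_1=\delta^4/40$.

We obtain downsets $\cD_g$ of measure at most $1/4+\delta\le1/2$. Together they cover $\cF$ except for a part of measure at most $\eta$. By (F1), the complement of their union has measure at least $2^{-L}=2\eta$. So $\mu(\cF)\le1-\eta$. Reversing the order gives the same bound for $\cR$, which proves \eqref{claim}.

\paragraph{Part (b).}
Suppose $\ell_1\phi\le c_1$. Since $\cF$ and $\cR$ cover $Q$, \eqref{claim} gives $\eta\le\mu(\cF)\le1-\eta$. By (F2), at least $\eta|Q|$ edges of $Q$ leave $\cF$, so $\eta\le5C_1\sqrt n/k$. This is false if $k\ge C\sqrt n$ with $C>5C_1/\eta$. Therefore
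\[
\phi>\frac{c_1}{\ell_1}=\frac{c_1k}{10C_1r\sqrt n}.
\]
The bound on $r$ follows from $\phi\le1$.

\paragraph{Part (a).}
Suppose $\ell_2\phi\le c_2$ for a sufficiently small $c_2\in(0,c_1]$. We derive a contradiction. By \eqref{claim}, the downset $\cX=Q-\cR$ and the upset $\cY=Q-\cF$ have measure at least $\eta$. They are disjoint, so $\dim Q\ge1$ and $\ell_2\ge1$.

Split the processors anew into $L'\le20\rho/\lambda$ groups of weight at most $2\lambda$ each. Let $\cF_g$ and $\cR_g$ be the unions of the $\cF_j$ and of the $\cR_j$ over group $g$. Apply Lemma~\ref{sandwich} with $\cA=\cK=\cF_g$, $\ell=\ell_2$ and $\delta=\eta\lambda/(160\rho)$, and apply its order-reversed form to $\cR_g$. We obtain downsets $\cD_g$ and upsets $\cU_g$ of measure at most $3\lambda$ with
\[
\mu(\cF_g-\cD_g)\le\delta,\qquad\mu(\cR_g-\cU_g)\le\delta.
\]

Draw $X\subseteq Y$ by Lemma~\ref{couple}. Since $L'(3\lambda)^{3/2}\le110\rho\sqrt\lambda$, the probability that $X\in\cD_g$ and $Y\in\cU_g$ for some $g$ is at most $1/2$. The laws of $X$ and $Y$ are at most $\mu/\eta$. So the probability that $X\in\cF_g-\cD_g$ or $Y\in\cR_g-\cU_g$ for some $g$ is at most $2L'\delta/\eta\le1/4$. With probability at least $1/4$, then, no group has both $X\in\cF_g$ and $Y\in\cR_g$.

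Let $H$ be the most likely value of $\{g:X\in\cF_g\}$ on this event, and define
\[
\cX'=\cX-\bigcup_{g\notin H}\cF_g,\qquad\cY'=\cY-\bigcup_{g\in H}\cR_g.
\]
Then $\Pr(X\in\cX',Y\in\cY')\ge2^{-L'-2}$. Take a maximal matching of pairs related by inclusion, with lower ends $\cB\subseteq\cX'$ and upper ends $\cA\subseteq\cY'$. By maximality, $X\in\cX'$ and $Y\in\cY'$ imply $X\in\cB$ or $Y\in\cA$. The latter event has probability at most $2\mu(\cB)/\eta$, so
\begin{equation}\label{match}
\mu(\cB)\ge\eta2^{-L'-3}.
\end{equation}

Next we show that every path from a set $X\in\cX'$ to a set $Y\in\cY'$ meets $\cC$. Extend the path to a maximal chain of $2^V$. By completeness, some processor $j$ can join $F(S)$ and $R(S')$ for a pair $S\subseteq S'$ on this chain. We have $S\subsetneq Y$ because $Y\notin\cF$, and $X\subsetneq S'$ because $X\notin\cR$. As $|S'|\le|S|+1$, both $S$ and $S'$ lie on the original path.

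If that path avoided $\cC$, processor $j$ would have evaluated $F(S)$ and $R(S')$ itself. Closedness would then give $X\in\cF_j$ and $Y\in\cR_j$. The first puts the group of $j$ in $H$ and the second puts it outside $H$, which is impossible.

Finally, let $\cK$ consist of the sets of $Q$ from which a path avoiding $\cC$, possibly of length zero, leads to $\cY'$. This family is closed and contains $\cA-\cC$. We have just shown that it is disjoint from $\cB$. Applying Lemma~\ref{route} to the matching gives
\[
\mu(\cB)\le10\phi+2\sqrt{10\ell_2\phi}\le10c_2+2\sqrt{10c_2}.
\]
For small $c_2$ this contradicts \eqref{match}. Therefore $\phi>c_2/\ell_2=c_2\sqrt{k/(10C_1n)}$, and the theorem holds for a large enough $C$.
\end{proof}

\section{Discussions and Conclusions}

We have determined the communication needed to run the forward-backward DP with linear speedup, for $\log_2n\le k\le cn$. With $2^{O(\sqrt n)}$ processors, one algorithm attains the optimal order of both rounds and words. With more processors, the number of rounds can be chosen between order $k/\sqrt n$ and order $\sqrt k$. Over that range, the optimal product of rounds and words per processor is $\Theta(k2^{n-k}/\sqrt n)$.

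The computation of $Z$ uses only addition and multiplication. With maximum and addition in their place, the same schedules find the score of an optimal network of bounded in-degree. Theorem~\ref{lower} depends only on the pattern of dependencies, so it applies to that problem as well.

The results have three limitations. First, they are asymptotic. Our constants are large, the proof gives $c$ of about $10^{-5}$, and we claim no practical gain at the 33 variables reached by \citet{chen}. Second, we allow messages between any two processors, whereas their algorithm uses only the links of a hypercube. Third, the lower bounds concern schedules that evaluate the functions $F$ and $R$ themselves. They do not cover algorithms that obtain $Z$ from other intermediate quantities, such as sums restricted to a partial order. Whether such algorithms can communicate less at linear speedup remains open.

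\begin{thebibliography}{99}\small

\bibitem[Ameli et~al.(2026)]{anw}
A.~J. Ameli, J.~Nederlof, and S.~Wang. Improved space-time tradeoffs for permutation problems via extremal combinatorics. arXiv:2604.05661, 2026.

\bibitem[Andoni et~al.(2026)]{adky}
A.~Andoni, J.~Dallant, L.~Kozma, and H.~Yu. Optimal chain density, entropy, and space-time tradeoffs for the TSP. arXiv:2607.11311, 2026.

\bibitem[Baur and Strassen(1983)]{bs}
W.~Baur and V.~Strassen. The complexity of partial derivatives. \emph{Theoretical Computer Science}, 22, 1983.

\bibitem[Chakrabarty and Seshadhri(2013)]{cs}
D.~Chakrabarty and C.~Seshadhri. A $o(n)$ monotonicity tester for Boolean functions over the hypercube. arXiv:1302.4536, 2013.

\bibitem[Chen et~al.(2014)]{chen}
Y.~Chen, J.~Tian, O.~Nikolova, and S.~Aluru. A parallel algorithm for exact Bayesian structure discovery in Bayesian networks. arXiv:1408.1664, 2014.

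\bibitem[Dallant and Kozma(2026)]{dk}
J.~Dallant and L.~Kozma. Improved space-time tradeoff for TSP via extremal set systems. arXiv:2604.05645, 2026.

\bibitem[Darwiche(2003)]{darwiche}
A.~Darwiche. A differential approach to inference in Bayesian networks. \emph{Journal of the ACM}, 50, 2003.

\bibitem[Friedman and Koller(2003)]{friedman}
N.~Friedman and D.~Koller. Being Bayesian about network structure. \emph{Machine Learning}, 50, 2003.

\bibitem[Goldreich et~al.(2000)]{gglrs}
O.~Goldreich, S.~Goldwasser, E.~Lehman, D.~Ron, and A.~Samorodnitsky. Testing monotonicity. \emph{Combinatorica}, 20, 2000.

\bibitem[Harper(1966)]{harper}
L.~H. Harper. Optimal numberings and isoperimetric problems on graphs. \emph{Journal of Combinatorial Theory}, 1, 1966.

\bibitem[Harris(1960)]{harris}
T.~E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proceedings of the Cambridge Philosophical Society}, 56, 1960.

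\bibitem[Jain and Zaharia(2020)]{jz}
S.~Jain and M.~Zaharia. Spectral lower bounds on the I/O complexity of computation graphs. In \emph{SPAA}, 2020.

\bibitem[Koivisto(2006)]{koivisto}
M.~Koivisto. Advances in exact Bayesian structure discovery in Bayesian networks. In \emph{UAI}, 2006.

\bibitem[Koivisto and Sood(2004)]{ks}
M.~Koivisto and K.~Sood. Exact Bayesian structure discovery in Bayesian networks. \emph{Journal of Machine Learning Research}, 5, 2004.

\bibitem[Last and Penrose(2017)]{lp}
G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem[Lehman and Ron(2001)]{lr}
E.~Lehman and D.~Ron. On disjoint chains of subsets. \emph{Journal of Combinatorial Theory, Series A}, 94, 2001.

\bibitem[Margulis(1974)]{margulis}
G.~A. Margulis. Probabilistic characteristics of graphs with large connectivity. \emph{Problemy Peredachi Informatsii}, 10, 1974.

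\bibitem[Marton(1986)]{marton}
K.~Marton. A simple proof of the blowing-up lemma. \emph{IEEE Transactions on Information Theory}, 32, 1986.

\bibitem[Miller et~al.(2013)]{mpx}
G.~L. Miller, R.~Peng, and S.~C. Xu. Parallel graph decompositions using random shifts. In \emph{SPAA}, 2013.

\bibitem[Nikolova et~al.(2013)]{nikolova}
O.~Nikolova, J.~Zola, and S.~Aluru. Parallel globally optimal structure learning of Bayesian networks. \emph{Journal of Parallel and Distributed Computing}, 73, 2013.

\bibitem[O'Donnell(2014)]{od}
R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[Papadimitriou and Ullman(1987)]{pu}
C.~H. Papadimitriou and J.~D. Ullman. A communication-time tradeoff. \emph{SIAM Journal on Computing}, 16, 1987.

\bibitem[Parviainen and Koivisto(2010)]{pk}
P.~Parviainen and M.~Koivisto. Bayesian structure discovery in Bayesian networks with less space. In \emph{AISTATS}, 2010.

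\bibitem[Solomonik et~al.(2014)]{solomonik}
E.~Solomonik, E.~Carson, N.~Knight, and J.~Demmel. Tradeoffs between synchronization, communication, and computation in parallel linear algebra computations. In \emph{SPAA}, 2014.

\bibitem[Talagrand(1993)]{tal93}
M.~Talagrand. Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. \emph{Geometric and Functional Analysis}, 3, 1993.

\bibitem[Talagrand(1996)]{tal96}
M.~Talagrand. How much are increasing sets positively correlated? \emph{Combinatorica}, 16, 1996.

\bibitem[Tamada et~al.(2011)]{tamada}
Y.~Tamada, S.~Imoto, and S.~Miyano. Parallel algorithm for learning optimal Bayesian network structure. \emph{Journal of Machine Learning Research}, 12, 2011.

\bibitem[Valiant(1990)]{valiant}
L.~G. Valiant. A bridging model for parallel computation. \emph{Communications of the ACM}, 33, 1990.

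\end{thebibliography}

\end{document}
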